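\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\newcommand{\q}{\bm{q}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Protection Metrics at Every Budget: Approximation and Hardness for Network Contagion Games with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Protection Metrics at Every Budget}
\institute{}
\maketitle

\begin{abstract}
How to spread a security budget over a network exposed to contagion is a basic question of cyber-risk management. In the Stackelberg game of Botteghi, Centonze, Pastorello and Tantari, the answer is known in the limit of vanishing investment. We treat every budget and every undirected network, keeping the quadratic costs and the exact infection probabilities. We introduce $k$-point protection metrics, which bound disconnection probabilities from above and are concave in the squared investments. Our main theorem is a converse: on $n$ nodes, the separation that they indicate can be achieved at a cost overhead $n^{O(2^{-k})}\log^{O(1)}n$. Suppose that node values are nonnegative, and that the attacker either has a high cost of targeting or values the nodes as the defender does, up to a constant factor. Then the equilibrium loss can be approximated within $O(n^{\varepsilon})$ in polynomial time, for every fixed $\varepsilon>0$, and within $\log^{O(1)}n$ in time $n^{O(\log\log n)}$. For unrestricted attackers, approximation within $2^{\log^{1-\varepsilon}n}$ is NP-hard.
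\end{abstract}

\section{Introduction}

A breach of one machine endangers every machine that it can reach. The return on protecting a node therefore depends on the protection of the others, on the assets behind it, and on where the attacker chooses to strike.

Botteghi, Centonze, Pastorello and Tantari \cite{BCPT} model this situation as a Stackelberg game. The defender makes each node immune with a chosen probability, at a quadratic cost. The attacker, who has separate node values, then chooses where to seed an infection. They expand the equilibrium investment to second order as the budget vanishes on a fixed network. The coefficients are determined by \emph{1-point} and \emph{2-point protection}, which record the pairs separated by removing one or two nodes. For larger budgets they use numerical experiments and a surrogate risk that counts paths, and they suggest that protection by $k$ nodes could also be studied.

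The range left open includes the budgets that substantially reduce risk. There the problem is nonconvex, and it cannot be reduced to choosing nodes to remove. Consider a path with $n$ nodes of unit value, a uniformly placed seed, and defense cost $\frac n2\sum_iq_i^2$. Every all-or-nothing defense has loss at least $n/2$, whereas $q_i=n^{-2/3}$ gives loss $O(n^{2/3})$. Thin protection is efficient along a chain and is wasted where there are many alternative routes. Moreover, one part of the investment can create the chains that another part exploits.

We show that this problem is nevertheless close to a convex one, on every network and at every budget. The convex problem is written in terms of a hierarchy of protection metrics. The exponent of its approximation ratio roughly halves at each level, so that $O(\log\log n)$ levels leave a polylogarithmic factor.

The paper is organized as follows. Section~\ref{sec:model} recalls the game, with quadratic costs and nonnegative values. Section~\ref{sec:metrics} defines the metrics and states the main result, Theorem~\ref{thm:round}. Section~\ref{sec:sse} deduces approximations of the equilibrium and of the efficient frontier, when targeting is costly or the two value profiles are comparable. Section~\ref{sec:hard} shows that, without these conditions, polylogarithmic approximation is NP-hard. The longer proofs are in Appendices A and B.

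\subsection{Background and related literature}

The contagion mechanism comes from Aspnes, Chang and Yampolskiy \cite{ACY} and from Acemoglu, Malekian and Ozdaglar \cite{AMO}. The latter introduce convex investment costs and strategic attacks, and compare decentralized investment with the social optimum.

Approximation algorithms are known for \emph{linear} costs and random attacks. The ratio $O(\log^{1.5}n)$ of \cite{ACY} was improved to $O(\log n)$ by Chen, David and Kempe \cite{CDK} and by Kumar et al.\ \cite{KRSS}. In that setting an optimal defense is a set of nodes. The path above shows that such defenses lose a polynomial factor under quadratic costs. We know of no earlier subpolynomial guarantee for quadratic costs on general networks, even under uniform attacks.

Babay et al.\ \cite{BDSTV} remove links or nodes from a network with given transmission probabilities. They obtain good bicriteria guarantees under connectivity or path-counting assumptions, and $O(n^{2/3})$ factors in general. In our problem the probabilities themselves are the decision variables. Preciado et al.\ \cite{PZEJP} give convex programs for partial vaccination, with a spectral condition in place of infection probabilities.

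Our proof uses region growing \cite{LR,GVY} and sparse covers \cite{AP}. Growing a region while exempting one element from the cut is an idea from the study of multiroute cuts \cite{BC,CMVZ}. The comparison between independent and identified copies of a node is a standard argument of general percolation \cite{McD}. The new ingredients are the metrics, an unfolding of the network with almost no growth in volume (Lemma~\ref{lem:unfold}), and a recursion that improves the approximation ratio at each level (Lemma~\ref{lem:step}).

\section{Model}\label{sec:model}

\subsection{Contagion on Networks}

Let $\mathcal G$ be an undirected network with $n\ge2$ nodes. Under an investment $\q\in[0,1]^n$, node $v$ is \emph{immune} with probability $q_v$ and \emph{susceptible} otherwise, independently of the other nodes. A seed $s$ infects $i$ if they are joined by a path of susceptible nodes, endpoints included. We write $P_{is}(\q)$ for the probability of this event and $P(\q)$ for the resulting matrix. In particular, $P_{ii}(\q)=1-q_i$.

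\subsection{Security Game Framework}

The attacker chooses a probability distribution $\bm\phi$ for the seed. The attacker and the defender have value profiles $\bm\eta,\bm z\in[0,\infty)^n$. Their utility and loss are
\[
\mathcal U_a=\bm\eta^TP(\q)\bm\phi-\frac\theta2\|\bm\phi\|^2,\qquad
\mathcal L_d=\bm z^TP(\q)\bm\phi+\frac\alpha2\|\q\|^2,
\]
where $\alpha,\theta>0$ and $\|\cdot\|$ is the Euclidean norm. We also allow $\theta=\infty$, which means that the attack is uniform.

\subsection{Stackelberg Equilibrium}

The defender moves first. By strict concavity, the best response $\bm\phi^*(\q)$ is unique and continuous in $\q$. Put
\[
\mathcal R(\q)=\bm z^TP(\q)\bm\phi^*(\q),\qquad
\mathcal L(\q)=\mathcal R(\q)+\frac\alpha2\|\q\|^2 .
\]

\begin{definition}[Equilibrium and efficient frontier]
A strong Stackelberg equilibrium (SSE) investment is a minimizer $\q^*$ of $\mathcal L$. The efficient frontier is the function $\mathcal R^*(B)=\min\{\mathcal R(\q):\frac12\|\q\|^2\le B\}$.
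\end{definition}

Throughout, $\log$ has base two and $C$ denotes a sufficiently large absolute constant. All algorithms are deterministic. Their running times count operations on real numbers, including roots and powers, and omit a factor polynomial in the encoding length of the numerical data.

\section{Results}

\subsection{Protection metrics of every order}\label{sec:metrics}

A node can be indispensable for passing between two of its links and redundant for two others. To record this, we regard the links as ports of the node.

\begin{definition}[System]
A system $H$ consists of finitely many ports and nodes. Each node $v$ has a nonempty set $\Omega_v$ of ports and a weight $q_v\ge0$. A \emph{step} is a triple $(v;a,b)$ with $a,b\in\Omega_v$. A \emph{walk} is a possibly empty sequence of steps, each starting at the port where the preceding one ends. A \emph{path} is a walk with no repeated port or node. The system $H-v$ is obtained by deleting $v$ and keeping all ports.
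\end{definition}

The system of $\mathcal G$ has one port for each link, shared by its endpoints, and two private ports $v^-,v^+$ for each node $v$. Call a walk \emph{open} if all its nodes are susceptible. Then $P_{is}$ is the probability that an open walk joins $s^-$ to $i^+$.

\begin{definition}[$k$-point protection metric]
Set $\rho^0_H\equiv\infty$. For $k\ge1$, the \emph{label} of a step $(v;a,b)$ is $\rho^{k-1}_{H-v}(a,b)$. For a walk $W$, a number $r\ge0$ and ports $x,x'$, define
\begin{align*}
\ell_r(W)&=\sum_{(v;a,b)\in W}q_v\min\{r,\rho^{k-1}_{H-v}(a,b)\},\\
\rho^k_H(x,x')&=\sup\{r\ge0:\ \ell_r(W)\ge r^2\text{ for all walks $W$ from $x$ to $x'$}\}.
\end{align*}
In the system of $\mathcal G$ we write $\rho^k_{is}(\q)$ for $\rho^k(s^-,i^+)$.
\end{definition}

Since $\ell_r(W)/r$ is continuous and nonincreasing for $r>0$,
\begin{equation}\label{eq:gauge}
\rho^k_H(x,x')\ge r\iff \ell_r(W)\ge r^2\text{ for all walks $W$ from $x$ to $x'$}.
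\end{equation}
The first level $\rho^1$ is the shortest-path distance with node lengths $q_v$. For $k\ge1$ we have $\rho^k\le\rho^1$, and $\rho^k$ is infinite exactly on disconnected pairs. Higher levels discount a step if the infection has an easy detour around its node. The detour is measured by the preceding level.

\begin{example}
Take a chain of $m$ pairs of nodes of weight $q$, with all four links between consecutive pairs. Join $s$ to the first pair and $i$ to the last, and give them weight zero. Then $1-P_{is}=1-(1-q^2)^m$. The first level, $\rho^1_{is}=mq$, suggests that $q=1/m$ gives substantial protection. The second level detects the detours and gives $\rho^2_{is}\le\sqrt{3m}\,q$, which identifies the correct scale $q\asymp m^{-1/2}$.
\end{example}

\begin{theorem}[Concave upper bound]\label{thm:upper}
For every network, every $k\ge1$ and all nodes $i,s$, we have $1-P_{is}(\q)\le\rho^k_{is}(\q)$. The function $\bm y\mapsto\min\{1,\rho^k_{is}(\sqrt{\bm y})\}$ is concave, where the root is taken entrywise. It can be evaluated in time $n^{O(k)}$.
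\end{theorem}

\begin{proof}
We argue by induction on $k$, for all systems. For weights in $[0,1]$, let $f_H(x,x')$ be the probability that no open walk joins $x$ to $x'$. Trivially $f_H\le\rho^0_H$. Suppose that $\rho^k_H(x,x')<r\le1$, and take a walk $W$ with $\ell_r(W)<r^2$. If its ends are disconnected, so are the ports of one of its steps $(v;a,b)$. This requires two independent events: $v$ is immune, and no open walk joins $a$ to $b$ in $H-v$. Hence
\[
f_H(x,x')\le\sum_{(v;a,b)\in W}q_v\min\{1,\rho^{k-1}_{H-v}(a,b)\}\le\frac{\ell_r(W)}r<r .
\]
This proves $f_H\le\rho^k_H$.

Next we show that $(\rho^k_H(x,x'))^2$, as a function of $\bm y=(q_v^2)_v$, is concave or identically infinite. By \eqref{eq:gauge}, it is at least a given $R\ge0$ exactly when every walk $W$ from $x$ to $x'$ satisfies
\[
\sum_{(v;a,b)\in W}\sqrt{y_v\min\{R,(\rho^{k-1}_{H-v}(a,b))^2\}}\ \ge R .
\]
The geometric mean is concave and nondecreasing. By induction, these inequalities therefore define a convex set of pairs $(\bm y,R)$. Taking a square root and truncating preserve concavity.

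Finally, given the labels, \eqref{eq:gauge} is tested by one shortest-path computation, and the exact threshold is found by parametric search \cite{Meg}. We do this for every pair of ports and every set of fewer than $k$ deleted nodes. \qed
\end{proof}

A large value of $\rho^k_{is}(\q)$ does not mean that $\q$ itself separates $i$ from $s$. On a large square grid, for instance, a small uniform investment gives opposite corners a large distance and leaves them connected with high probability. The same budget does separate them if it is concentrated on a strip. Our main theorem says that such a redistribution is always possible, for all pairs at once. Put
\[
\gamma_k=\frac2{2^{k-1}+1},\qquad k_n=2+\lceil\log\log n\rceil .
\]
Thus $\gamma_k=1,\frac23,\frac25,\frac29,\dots$, and $n^{\gamma_k}\le2$ for $k=k_n$.

\begin{theorem}[Realizing the metrics]\label{thm:round}
Let $1\le k\le k_n$ and $\varepsilon,\delta\in(0,\frac12]$. Given any network and any $\q\in[0,1]^n$, one can compute in time $n^{O(k)}$ an investment $\Q\in[0,1]^n$ such that
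\[
\|\Q\|^2\le C\varepsilon^{-2}n^{\gamma_k}\log^C(n/\delta)\,\|\q\|^2
\]
and $P_{is}(\Q)\le\delta$ for all $i,s$ with $\rho^k_{is}(\q)\ge\varepsilon$.
\end{theorem}

The proof is given in Appendix A. It repeatedly keeps a quarter of the volume and doubles the weights there. Steps with large labels obstruct this concentration, so we first use level $k-1$ to cut their detours. Their nodes then act in series, and a thin investment on them is effective. Cutting only the detours of length at least of order $\omega$ turns an overhead $\Gamma$ into roughly $\omega^2+\Gamma/\omega^2$. Optimizing $\omega$ gives the improvement from one level to the next.

\subsection{Equilibrium and efficient frontier at every budget}\label{sec:sse}

We consider three regimes, each with a distortion parameter $\kappa$.
\begin{itemize}
\item[(a)] \emph{Uniform attack:} $\theta=\infty$. Put $\kappa=1$.
\item[(b)] \emph{Costly targeting:} $2n\|\bm\eta\|_1\le\theta<\infty$. Put $\kappa=3$.
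\item[(c)] \emph{Comparable values:} $\theta<\infty$, and $c\bm\eta\le\bm z\le Mc\bm\eta$ entrywise for some $c>0$ and $M\ge1$. Put $\kappa=2M$.
\end{itemize}
Regimes (a) and (b) allow unrelated profiles, and (b) is an explicit version of the large-$\theta$ assumption in \cite{BCPT}. Regime (c) allows arbitrarily precise targeting. None of them restricts $\alpha$ or the network.

\begin{theorem}[Approximate SSE and frontier]\label{thm:sse}
Assume (a), (b) or (c), and let $1\le k\le k_n$. Each of the following can be computed in time $n^{O(k)}$.
\begin{enumerate}
\item For any $\alpha>0$, an investment $\Q$ with
\[
\mathcal L(\Q)\le C\big(\kappa+n^{\gamma_k}\log^C(\kappa n)\big)\,\mathcal L(\q^*).
\]
\item For any $B>0$ and $\varepsilon,\delta\in(0,\frac12]$, an investment $\Q$ with
\[
\tfrac12\|\Q\|^2\le C\varepsilon^{-2}n^{\gamma_k}\log^C(n/\delta)\,B,\qquad
\mathcal R(\Q)\le\kappa\Big(\frac{\mathcal R^*(B)}{(1-\varepsilon)^2}+\delta\|\bm z\|_1\Big).
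\]
\end{enumerate}
\end{theorem}

For bounded $\kappa$, a constant $k$ gives polynomial time and a ratio below any prescribed positive power of $n$, up to a constant. The choice $k=k_n$ gives a polylogarithmic ratio in time $n^{O(\log\log n)}$.

\begin{proof}
We first construct a convex nondecreasing function $\Phi$ of nonnegative matrices such that
\begin{gather}
\Phi(P(\q))\le\mathcal R(\q)\le\kappa\Phi(P(\q)),\qquad
\Phi(p)\ge\frac1{\kappa n}\sum_iz_ip_{ii},\label{eq:phi1}\\
\Phi(p')\le t^2\Phi(p)+\sum_i\delta_iz_i\quad\text{if }p'_{is}\le tp_{is}+\delta_i,\ \ t\ge1,\ \ \delta_i\ge0.\label{eq:phi2}
\end{gather}
Let $\bm u$ be the uniform distribution and $\bm w=P(\q)^T\bm\eta$. In regime (a), take $\Phi(p)=\bm z^Tp\bm u$. In regime (b), the best response is $\phi_s^*=1/n+(w_s-\bm w\cdot\bm u)/\theta$, which lies in $[\frac1{2n},\frac3{2n}]$. We can thus take $\Phi(p)=\frac12\bm z^Tp\bm u$.

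In regime (c), take $\Phi(p)=c\,h(p^T\bm\eta)$, where
\[
h(\bm w)=\max_{\bm\phi}\Big\{\bm w\cdot\bm\phi-\frac\theta2\|\bm\phi-\bm u\|^2\Big\}.
\]
The maximizer is $\bm\phi^*$. Its first-order condition in the direction of $\bm u$ gives $\theta\|\bm\phi^*-\bm u\|^2\le\bm w\cdot\bm\phi^*$. Hence $\bm w\cdot\bm u\le h(\bm w)\le\bm w\cdot\bm\phi^*\le2h(\bm w)$, which yields \eqref{eq:phi1}. If $\bm\phi$ is the maximizer for $t\bm w$, testing $h(\bm w)$ at $\bm u+(\bm\phi-\bm u)/t$ gives $h(t\bm w)\le t^2h(\bm w)$. Adding a constant to all entries of $\bm w$ adds it to $h$. This yields \eqref{eq:phi2}.

Now put $p_{is}(\bm y)=1-\min\{1,\rho^k_{is}(\sqrt{\bm y})\}$ and $F(\bm y)=\Phi(p(\bm y))$. By Theorem~\ref{thm:upper}, $F$ is convex, can be evaluated in time $n^{O(k)}$, and satisfies $F(\bm y)\le\mathcal R(\sqrt{\bm y})$. The minimizations below can therefore be carried out by the ellipsoid method \cite{GLS}. Applying Theorem~\ref{thm:round} to $\sqrt{\bm y}$ gives $\Q$ with
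\begin{equation}\label{eq:entry}
P_{is}(\Q)\le\frac{p_{is}(\bm y)}{1-\varepsilon}+\delta\qquad\text{for all }i,s,
\end{equation}
because the first term exceeds one when $\rho^k_{is}<\varepsilon$.

For part 2, minimize $F$ over $\{\bm y\in[0,1]^n:\sum_iy_i\le2B\}$ to accuracy $\delta\|\bm z\|_1$. Equations \eqref{eq:phi1}--\eqref{eq:entry} give the claim with $5\delta$ in place of $\delta$, and we rescale $\delta$.

For part 1, assume $\bm z\ne0$, since otherwise $\Q=0$ is optimal. By \eqref{eq:phi1},
\[
\mathcal L(\q^*)\ge\sum_i\Big(\frac{z_i(1-q_i^*)}{\kappa n}+\frac\alpha2(q_i^*)^2\Big)
\ge\frac18\sum_i\min\Big\{\frac{z_i}{\kappa n},\alpha\Big\}=:\mathcal L_0 .
\]
Minimize $F(\bm y)+\frac\alpha2\sum_iy_i$ on $[0,1]^n$ to accuracy $\mathcal L_0$. The value obtained is at most $2\mathcal L(\q^*)$. Round with $\varepsilon=\frac12$ and $\delta=1/(\kappa n)$, and let $\Gamma$ be the overhead in Theorem~\ref{thm:round}. Then set $Q_i=1$ whenever $z_i\ge\kappa n\alpha$. This costs at most $4\mathcal L_0$ and makes the corresponding rows of $P(\Q)$ vanish. The remaining values $z_i$ sum to at most $8\kappa n\mathcal L_0$. Thus
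\[
\mathcal L(\Q)\le4\kappa F(\bm y)+8\kappa\mathcal L_0+\Gamma\frac\alpha2\sum_iy_i+4\mathcal L_0,
\]
which proves the claim. \qed
\end{proof}

\subsection{Misaligned values and cyber deception}\label{sec:hard}

Outside the three regimes, the defender may need to keep a decoy connected, so that it remains attractive, while separating it from the real assets. This requirement makes the problem harder.

\begin{theorem}[Hardness under misalignment]\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for all networks and all nonnegative profiles, an investment $\Q$ with $\mathcal L(\Q)\le2^{\log^{1-\varepsilon}n}\mathcal L(\q^*)$. This holds even for $\alpha=2$ and $\theta=1/10$.
\end{theorem}

The proof, in Appendix B, is a polynomial-time reduction. It also excludes a polylogarithmic ratio in time $n^{O(\log\log n)}$ for unrestricted games, unless every problem in NP can be solved in that time. It does not exclude a ratio $n^\varepsilon$.

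\section*{Conclusions and Policy Implications}

Under quadratic costs, protection metrics remain informative well beyond the low-budget limit. When targeting is costly or values are comparable, $O(\log\log n)$ levels determine the equilibrium loss up to a polylogarithmic factor. A planner can then separate two questions: which pairs should be disconnected, and how to spend the budget to disconnect them. The first is a convex problem, and the second is solved without reference to the values. Planning around a decoy can be much harder.

The exponent of the logarithm in our bounds is large, and we have not optimized it. We leave open whether a polylogarithmic ratio is possible in polynomial time, and whether similar results hold for steeper costs.

\section*{Appendix A: Proof of Theorem \ref{thm:round}}

Ports and nodes are the \emph{elements} of a system $H$. Their number is $|H|$, and $\vol(H)=\sum_vq_v^2$. A \emph{subsystem} is obtained by deleting elements or incidences. For a set $A$ of ports, $H[A]$ has the ports $A$ and the nodes meeting $A$, with port sets $\Omega_v\cap A$. Pseudometrics may take the value $\infty$. In this appendix the weights $\q$ only guide the construction and may exceed one. Immunization probabilities are denoted by $\Q$.

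\subsection*{A.1 Tasks and covers}

\begin{lemma}\label{lem:basic}
Let $k\ge1$.
\begin{enumerate}
\item The function $\rho^k_H$ is a pseudometric, and $\rho^k_H(a,b)\le q_v$ for every step $(v;a,b)$. It is nondecreasing and homogeneous of degree one in the weights. It does not decrease on passing to a subsystem.
\item Let $H$ be the union of systems $H_1,H_2$ with no common port and at most one common node. Then $\rho^k_H=\rho^k_{H_1}$ on the ports of $H_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\ell_{r_1}(W_1)<r_1^2$ and $\ell_{r_2}(W_2)<r_2^2$, and put $r=r_1+r_2$. The concatenated walk satisfies $\ell_r(W_1W_2)/r\le\ell_{r_1}(W_1)/r_1+\ell_{r_2}(W_2)/r_2<r$. This gives the triangle inequality. The rest of part 1 follows directly from the definition by induction.

For part 2, induction shows that the steps of $H_1$ have the same labels in $H$. A walk can leave $H_1$ and return only through the common node $v$. The departing step has infinite label, and hence length $q_vr$. Replacing the excursion by one step at $v$ does not increase $\ell_r$. \qed
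\end{proof}

A \emph{task} $(H,S,T)$ is a system with two disjoint sets of ports. A \emph{solution with error $\delta$} is a vector $\Q$ under which an open $S$--$T$ path exists with probability at most $\delta$. Its \emph{cost} is $\|\Q\|^2$. Every open walk contains an open path with the same ends, after shortcutting repeated nodes and ports. A path in a larger system \emph{crosses} the task if one of its subpaths joins $S$ to $T$ within $H$. We combine vectors by their entrywise maximum, whose cost is at most the sum of their costs.

Suppose that a function $g$ on the ports changes by less than $\omega$ in every step. We allow $g=\infty$ on entire components. The \emph{layer task} of the interval $(r,r+\omega)$ keeps all ports and those nodes that have a port with $r<g<r+\omega$. Its terminal sets are $S=\{g\le r\}$ and $T=\{g\ge r+\omega\}$. Every path visiting both sets crosses it: in a minimal subpath between them, each step has an end in the open interval.

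A \emph{cover} of $H$ is a system $\widetilde H$ with a map to $H$ that sends ports to ports and nodes to nodes, and preserves incidences and weights. The preimages of an element are its \emph{copies}. A path \emph{lifts} if it is the image of a path of $\widetilde H$. Terminal sets are always pulled back to covers by taking all their copies.

\begin{lemma}\label{lem:prob}
\begin{enumerate}
\item If $\Q$ solves a task with error $\frac12$ and $m$ is a positive integer, then $\min\{1,m\Q\}$ solves it with error $2^{-m}$.
\item Suppose that every path of $H$ lifts to a cover $\widetilde H$ or crosses a task in a given list. Suppose that, under $\Q'$, an open path crosses a listed task with probability at most $\delta'$. If $\widetilde{\Q}$ solves the pullback of $(H,S,T)$ with error $\delta$, then we obtain a solution of $(H,S,T)$ with error $\delta+\delta'$ and cost at most $\|\widetilde{\Q}\|^2+\|\Q'\|^2$.
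\end{enumerate}
\end{lemma}

\begin{proof}
In part 1, the immune set stochastically dominates the union of $m$ independent immune sets drawn from $\Q$.

For part 2, let $Q_v$ be the largest value of $\widetilde{\Q}$ on the copies of $v$, or zero if there are none. Raise all copies to this value. Consider the event that some lift of an $S$--$T$ path of $H$ is open. It has probability at most $\delta$, and each lift uses at most one copy of each node.

Now make the copies of a single node $v$ share one random state. Given all other states, the event is certain, impossible, or equivalent to the susceptibility of at least one of $m\ge1$ specified copies. In the last case its probability changes from $1-Q_v^m$ to $1-Q_v$, so it does not increase. Doing this for every $v$ shows that, under $\Q$, a liftable $S$--$T$ path is open with probability at most $\delta$. Combine $\Q$ with $\Q'$. \qed
\end{proof}

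\subsection*{A.2 Unfolding a system}

A \emph{piece} is a copy of some $H[A]$. A \emph{tree of pieces} is either a piece, or is obtained from two disjoint trees of pieces by identifying one node of the first with one node of the second. The two must be copies of the same node of $H$. A tree of pieces is a cover of $H$. Induction on the gluings, using Lemma~\ref{lem:basic}, gives two properties.
\begin{itemize}
\item[(T1)] If the ports of a step lie in different pieces, deleting its node disconnects them.
\item[(T2)] At every level, the label of a step is at least that of its image in $H$.
\end{itemize}

\begin{lemma}[Unfolding]\label{lem:unfold}
For $N\ge2$ and $0<\xi\le1$ there is $D=O(\xi^{-1}\log^3N)$, $D\ge1$, with the following property. Let $|H|\le N$ and $\vol(H)>0$. For each node $v$, let $d_v$ be a pseudometric on the ports such that $d_v(a,b)<\omega$ for every step $(u;a,b)$ with $u\ne v$. In time $N^{O(1)}$ one can find a tree of pieces $\widetilde H$ and at most $2N$ tasks such that:
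\begin{enumerate}
\item every path of $H$ lifts to $\widetilde H$ or crosses one of the tasks;
\item $d_v(a,b)\le D\omega$ for every step $(v;a,b)$ within a piece, and pieces are glued only at copies of nodes $v$ with $d_v\not\equiv0$;
\item each task lies in $H-v$ and has $d_v(S,T)\ge\omega$, for some $v$;
\item $|\widetilde H|\le(1+\xi)|H|$, $\vol(\widetilde H)\le(1+\xi)\vol(H)$, and the tasks have total volume at most $\xi\vol(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=\lceil\log N\rceil$, $\beta=\xi/(8h^2)$ and $p_j=(1+\beta)^{-j}$. Write $\|\mu\|_p=(\sum_e\mu_e^p)^{1/p}$, also when $p<1$. Let $E(A)$ be the set of elements of $H[A]$. We take $D=4m$, where $m=O(\xi^{-1}h^3)$ is chosen below.

We describe a recursive procedure. Its input consists of an integer $0\le j\le h$, a nonempty set $A$ of at most $2^j$ ports, a set $Z\subseteq E(A)$ of at most $h-j$ \emph{reserved} nodes, and masses $\mu_e\ge1$ on $E(A)\setminus Z$ with $\|\mu\|_{p_j}\le3N$. It returns a tree of pieces over $H[A]$, and tasks, satisfying properties 1--3 for $H[A]$ and the following invariant:
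\begin{quote}
$(*)$ Each element has a copy, and each reserved node has exactly one. The copies of the unreserved elements have total mass at most $\|\mu\|_{p_j}$.
\end{quote}
The induction is on $|A|$. If all steps of $H[A]$ satisfy property 2, return $H[A]$. The invariant holds because $\|\mu\|_1\le\|\mu\|_{p_j}$.

\smallskip\noindent\emph{Choosing a layer.}
Otherwise take a step $(v;a,b)$ with $d_v(a,b)>4m\omega$. After possibly exchanging $a$ and $b$, at most half of $A$ lies at distance less than $2m\omega$ from $a$. Put $g=d_v(a,\cdot)$ on $A$ and $\nu_e=\mu_e^{p_j}$. For $1\le t\le m$, define
\begin{gather*}
A_t^-=\{g<2t\omega\},\qquad A_t^+=\{g>(2t-1)\omega\},\\
Y_t=\big(E(A_t^-)\cap E(A_t^+)\big)\setminus\{v\},\qquad
I_t=E(A_t^-)\setminus(Z\cup\{v\}),\\
\Lambda_t=\nu(I_t)-\max_{e\in I_t}\nu_e .
\end{gather*}
The nodes in $Y_t$ are exactly those of the layer task of $((2t-1)\omega,2t\omega)$ in $H[A]-v$. For $t'>t$, the set $Y_{t'}$ is disjoint from $E(A_t^-)$, and hence from $Y_t$. So at least $m-h$ indices are \emph{admissible}, meaning that $Y_t\cap Z=\emptyset$. We claim that some admissible index satisfies
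\begin{equation}\label{eq:thin}
\nu(Y_t)\le\beta\Lambda_t/4 .
\end{equation}
Suppose not. Then every admissible $Y_t$ is nonempty, and $\Lambda_t\ge1$ because $I_t$ also contains $a\notin Y_t$. The sequence $\Lambda_t$ is nondecreasing. For admissible $t<t'<t''$,
\[
\Lambda_{t''}\ge\Lambda_t+\min\{\nu(Y_{t'}),\nu(Y_{t''})\}\ge(1+\beta/4)\Lambda_t .
\]
Since $\Lambda_t\le3N$, this is impossible for a suitable $m=h+O(\beta^{-1}\log N)$. Fix an admissible index satisfying \eqref{eq:thin}, omit it from the notation, and add its layer task to the list.

\smallskip\noindent\emph{The two recursive calls.}
First call the procedure on $A^-$ with parameter $j-1$, reserving $(Z\cap E(A^-))\cup\{v\}$ and using the masses $\mu|_I$. This is a valid input. Let $U^-$ be the output, and let $\bar\mu$ be the total mass of its unreserved copies.

Next call the procedure on $A^+$, which omits $a$, with parameter $j$. If $Z\cap E(A^-)=\emptyset$, reserve $Z$ and increase the mass of $v$ by $\bar\mu$. Otherwise reserve $(Z\setminus E(A^-))\cup\{v\}$, which has at most $|Z|$ members. The bound on the masses is checked below. Let $U^+$ be the output. Glue a fresh copy of $U^-$ at every copy of $v$ in $U^+$, and return the result.

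Each node of $Z$ has one copy. Indeed, $Y$ avoids $Z$, and $U^-$ is used only once if it contains a node of $Z$.

\smallskip\noindent\emph{The mass bound.}
Consider a positive vector $x$ with sum one and largest entry $1-\Lambda$. Its other entries are at most $\frac12$, so
\[
\sum_ex_e^{1+\beta}\le1-(1-2^{-\beta})\Lambda\le1-\beta\Lambda/2 .
\]
Hence $\|x\|_{1+\beta}\le1-\beta\Lambda/4$. By scaling, $(*)$ for $U^-$, and \eqref{eq:thin},
\[
\bar\mu^{p_j}\le\|\mu|_I\|_{p_{j-1}}^{p_j}=\|\nu|_I\|_{1+\beta}\le\nu(I)-\nu(Y).
\]
The set $E(A)\setminus Z$ is the disjoint union of $E(A^+)\setminus Z$ and $I\setminus Y$. Therefore
\begin{equation}\label{eq:mass}
\nu(E(A^+)\setminus Z)+\bar\mu^{p_j}\le\|\mu\|_{p_j}^{p_j}.
\end{equation}
The function $x\mapsto x^{p_j}$ is subadditive. Thus the masses $\mu^+$ of the second call satisfy $\|\mu^+\|_{p_j}\le\|\mu\|_{p_j}$, and that call is valid. If $Z\cap E(A^-)=\emptyset$, the total output mass is the $\mu^+$-mass of $U^+$, so $(*)$ follows. Otherwise it is at most $\|\mu^+\|_{p_j}+\bar\mu$, plus $\mu_v$ if $v\notin Z$. Then $(*)$ follows from \eqref{eq:mass} and subadditivity.

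\smallskip\noindent\emph{Lifting.}
Take a path of $H[A]$ that crosses no listed task. Removing its step at $v$, if there is one, leaves at most two subpaths. Each lies in $H[A^-]$ or in $H[A^+]$, because it does not cross the chosen layer. If the whole path lies on one side, it lifts by induction. Otherwise lift the part in $H[A^+]$ to $U^+$. Pieces are induced subsystems, so the relevant end port is incident with a copy of $v$. Lift the other part to the copy of $U^-$ glued there. Its relevant end port is incident with the same node, since $v$ has only one copy in $U^-$. This proves property 1. Properties 2 and 3 hold by construction.

\smallskip\noindent\emph{Size and volume.}
Start with all ports, $j=h$, $Z=\emptyset$, and $\mu_e=1+|H|q_e^2/\vol(H)$, where $q_e=0$ for ports. Then $\|\mu\|_1=2|H|$ and
\[
\|\mu\|_{p_h}\le N^{1/p_h-1}\,2|H|\le2^{\xi/4}\,2|H|\le(2+\xi)|H| .
\]
So the copies beyond the first of each element have total mass at most $\xi|H|$. By induction on the construction, an element belonging to $t$ of the chosen sets $Y$ has at least $t+1$ copies. These two facts give property 4. Each leaf of the binary recursion contributes its own ports to $\widetilde H$. There are thus at most $2N$ leaves, which bounds the number of tasks and the running time. \qed
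\end{proof}

We enlarge the constant in $D$ so that it also serves in the next lemma.

\begin{lemma}[Sparse cover]\label{lem:cover}
Let $H,N,\xi$ be as in Lemma~\ref{lem:unfold}, and let $d$ be a pseudometric with $d(a,b)<\omega$ for every step. In time $N^{O(1)}$ one can find a disjoint union of pieces, each of $d$-diameter at most $D\omega$, and at most $2N$ tasks in $H$ with $d(S,T)\ge\omega$, satisfying properties 1 and 4.
\end{lemma}

\begin{proof}
Add a node $v_0$ of weight zero incident with all ports. Apply Lemma~\ref{lem:unfold} with $\xi/2$, with $d_{v_0}=d$, and with $d_v=0$ for all other nodes. All gluings occur at copies of $v_0$. Delete these copies. The number of tasks is less than the number of remaining ports, which is at most $2N$. \qed
\end{proof}

\subsection*{A.3 From one level to the next}

Call $(H,S,T)$ a \emph{$(k,\sigma)$-task} if $\rho^k_H(S,T)\ge1$ and all weights are at least $1/\sigma$. To \emph{solve it at ratio $\Gamma$} means to find a solution with error $\frac12$ and cost at most $\Gamma\vol(H)$.

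\begin{lemma}\label{lem:step}
There is an absolute constant $c$ with the following property. Let $(H,S,T)$ be a $(k,\sigma)$-task with $k,\sigma\ge2$. Let $\omega\ge1$ and $L\ge\max\{2,\log(\sigma|H|)\}$. Suppose that we can solve $(k-1,\sigma\omega)$-tasks of size at most $2|H|$ at ratio $\Gamma$. Then we can solve $(H,S,T)$ at ratio
\[
L^c\big(\omega^2+\Gamma/\omega^2\big),
\]
using $O(L|H|)$ such calls and $L|H|^{O(k)}$ further operations.
\end{lemma}

\begin{proof}
Put $N=2|H|$, $J=\lceil\log\sigma\rceil+1$ and $\xi=1/(4J)$. Take $D$ from Lemmas~\ref{lem:unfold} and~\ref{lem:cover}, and set
\[
\tau=2D\omega,\qquad\zeta=\frac{\xi}{D\tau},\qquad w_j=1-2j\xi .
\]
We construct tasks $(H_j,S_j,T_j)$, starting from the given task at $j=0$, with the following invariants.
\begin{itemize}
\item All weights of $H_j$ are at least $2^j/\sigma$.
\item The size and volume of $H_j$ are at most $(1+\xi)^{2j}$ times those of $H$.
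\item Every $S_j$--$T_j$ walk has $\ell_\tau\ge w_j$, with labels $\rho^{k-1}_{H_j-v}$.
\end{itemize}
Initially the last invariant follows from \eqref{eq:gauge} and $\ell_\tau\ge\ell_1$. Note that $(1+\xi)^{2J}<2$ and $w_j\ge\frac12$ for $j\le J$. Round $j$ has four stages.

\smallskip\noindent\emph{Stage 1: heavy nodes.}
Immunize with probability one, and delete, all nodes of weight at least $\zeta$. This costs at most $2\zeta^{-2}\vol(H)$ and preserves the invariants. We keep the name $H_j$. If no node remains, the task is solved and we stop. This happens by round $J-1$.

\smallskip\noindent\emph{Stage 2: cutting long detours.}
Apply Lemma~\ref{lem:unfold} to $H_j$ with width $\omega$ and $d_v=\rho^{k-1}_{H_j-v}$. Its hypothesis holds because all weights are below $\zeta\le\omega$. Let $\widetilde H$ be the resulting tree of pieces. After division of the weights by $\omega$, each listed task is a $(k-1,\sigma\omega)$-task. Solve them, and amplify by Lemma~\ref{lem:prob} with $m=\lceil\log(8NJ)\rceil$. Their total error is at most $1/(4J)$, and their total cost is at most $2m^2\Gamma\omega^{-2}\vol(H)$.

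\smallskip\noindent\emph{Stage 3: protecting nodes in series.}
For connected ports $x,x'$ of $\widetilde H$, let $\Delta(x,x')$ be the total weight of the nodes whose individual deletion separates them. Put $\Delta=\infty$ for disconnected ports. This is a pseudometric, since a node separating $x$ from $x'$ separates any third port from one of them. Every step has $\Delta<\zeta$.

Apply Lemma~\ref{lem:cover} to $\widetilde H$ with $d=\Delta$ and width $\zeta$. We obtain a cover $\widehat H$ of $\widetilde H$, each component of which has $\Delta$-diameter at most $\xi/\tau$. To solve the listed tasks, immunize each node of $\widetilde H$ with probability $\min\{1,Kq_v\}$, where $K=\zeta^{-1}\ln(4JN^2)$. Two ports with $\Delta\ge\zeta$ stay connected with probability at most $e^{-K\zeta}$, because every separating node must be susceptible. A union bound over pairs of ports bounds the probability of any open crossing by $1/(4J)$. The cost is at most $2K^2\vol(H)$.

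\smallskip\noindent\emph{Stage 4: concentrating the weights.}
For a step of $\widehat H$, let $\lambda$ be the label of its image in $H_j$. Call the step \emph{long} if $\lambda>\tau/2$. Give it the reduced length $q_v\min\{\tau/2,\lambda\}$, and write $\ell'$ for total reduced length. We claim that every walk between the terminal sets of $\widehat H$ satisfies
\begin{equation}\label{eq:demote}
\ell'(W)\ge w_j-\xi/2 .
\end{equation}
Choose such a walk minimizing first $\ell'$ and then the number of steps. If it has a long step at $v$, it uses $v$ only once. Otherwise, replace everything from the first step at $v$ to the last by a single step at $v$. The new step has reduced length at most $q_v\tau/2$, which the long step already contributes. This contradicts the choice of $W$.

The walk lies in one component of $\widehat H$, so we may view it as a walk in $\widetilde H$. Since $\tau/2=D\omega$, a long step joins different pieces of $\widetilde H$. By (T1), its node separates its two ports. That node occurs nowhere else in $W$, so it also separates the ends of $W$. The long steps therefore have total weight at most $\xi/\tau$. The image of $W$ in $H_j$ now gives
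\[
w_j\le\ell'(W)+\frac\tau2\cdot\frac\xi\tau,
\]
which is \eqref{eq:demote}.

Let $g$ be the $\ell'$-distance from the copies of $S_j$ in $\widehat H$. Every step changes $g$ by less than $\xi/2$. The interval $[0,w_j-\xi/2]$ contains four open intervals of length $w_{j+1}/4\ge\frac18$, separated by gaps of length $\xi/2$. Their layer tasks have disjoint node sets. By \eqref{eq:demote}, every path between the terminal sets crosses all four. Choose the one of least volume, double its weights, and call it $(H_{j+1},S_{j+1},T_{j+1})$.

Its size and volume are at most those of $\widehat H$, so the first two invariants hold. By (T2) and Lemma~\ref{lem:basic}, the label of a step in $H_{j+1}$ is at least $2\lambda$. Since $2q_v\min\{\tau,2\lambda\}=4q_v\min\{\tau/2,\lambda\}$, every $S_{j+1}$--$T_{j+1}$ walk has $\ell_\tau\ge4\ell'\ge w_{j+1}$. This is the third invariant.

\smallskip\noindent\emph{Assembling the solution.}
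A solution of task $j+1$ also solves the pullback of task $j$ to $\widehat H$. Two applications of Lemma~\ref{lem:prob}, together with Stage 1, turn it into a solution of task $j$. The error increases by at most $1/(2J)$, and the cost by the amounts in Stages 1--3. The final error is at most $\frac12$, and the final cost is at most
\[
2J\big(\zeta^{-2}+K^2+m^2\Gamma\omega^{-2}\big)\vol(H).
\]
Here $J,m=O(L)$, $D=O(L^4)$ and $\zeta^{-1}\le K=O(L^{10}\omega)$. This proves the ratio. Each round makes at most $2N$ calls and computes its labels as in Theorem~\ref{thm:upper}. \qed
\end{proof}

\begin{lemma}\label{lem:rec}
For $1\le k\le k_n$, every $(k,n)$-task of size at most $3n^2$ can be solved at ratio $Cn^{\gamma_k}\log^Cn$ in time $n^{O(k)}$.
\end{lemma}

\begin{proof}
First consider a $(1,\sigma)$-task. Let $g$ be the $\rho^1$-distance from $S$. For $r\in(0,1)$, immunize the nodes having ports in both $\{g\le r\}$ and $\{g>r\}$. This separates $S$ from $T$. The average cost over $r$ is at most $\sum_vq_v\le\sigma\vol(H)$. Trying all distinct thresholds gives ratio $\sigma$.

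Now put $L=C_1\log n$, for a large constant $C_1$, and $M=2L^c$. Starting from $\sigma_k=n$, define
\[
\omega_j=M\sigma_j^{\gamma_j/2},\qquad\sigma_{j-1}=\sigma_j\omega_j\qquad(j=k,\dots,2).
\]
Since $\sum_j\gamma_j$ converges, $\log\sigma_1=O(\log n+k\log L)$. As $k\le k_n$, we can choose $C_1$ so that $L\ge\log(3n^22^k\sigma_1)$. Lemma~\ref{lem:step} then applies with this $L$ at every level.

We show by induction that $(j,\sigma_j)$-tasks of size at most $3n^22^{k-j}$ can be solved at ratio $M^3\sigma_j^{\gamma_j}$. The case $j=1$ was just proved. For $j\ge2$, write $\gamma=\gamma_{j-1}\le1$. The identity $\gamma_j=2\gamma/(4-\gamma)$ gives
\[
\frac{M^3(\sigma_j\omega_j)^{\gamma}}{\omega_j^2}
=M^{1+\gamma}\sigma_j^{\gamma-(2-\gamma)\gamma_j/2}
\le M^2\sigma_j^{\gamma_j}=\omega_j^2 .
\]
Lemma~\ref{lem:step} thus yields ratio $2L^c\omega_j^2=M^3\sigma_j^{\gamma_j}$. The recursion has depth $k$, polynomial branching and $n^{O(k)}$ work per call. Its total time is $n^{O(k)}$. \qed
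\end{proof}

\begin{proof}[Theorem \ref{thm:round}]
If $\sum_vq_v<\varepsilon$, only disconnected pairs have $\rho^k_{is}\ge\varepsilon$, and we return $\Q=0$. Otherwise $\|\q\|^2\ge\varepsilon^2/n$. Give the system of $\mathcal G$ the weights $\max\{q_v/\varepsilon,1/n\}$. It has size at most $N=3n^2$ and volume at most $2\varepsilon^{-2}\|\q\|^2$. The pairs to be separated now have distance at least one.

Take $D$ for $\xi=1$, and put $\omega=1/(2D)$. Immunize and delete all nodes of weight at least $\omega$, at a cost of at most $\omega^{-2}$ times the volume. If nodes remain, apply Lemma~\ref{lem:cover} to the remaining system with $d=\rho^k$. Its pieces have diameter at most $\frac12$. A path between a pair to be separated therefore cannot lift, and must cross a listed task.

After division of the weights by $\omega$, each listed task is a $(k,n)$-task. Solve them by Lemma~\ref{lem:rec}, amplify with $m=\lceil\log(2N/\delta)\rceil$, and combine the vectors. The total error is at most $\delta$. The total cost is at most
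\[
4D^2\big(1+m^2Cn^{\gamma_k}\log^Cn\big)\cdot2\varepsilon^{-2}\|\q\|^2,
\]
and $D=O(\log^3n)$. Enlarging $C$ gives the stated bound. \qed
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:hard}}

In Red-Blue Set Cover, we are given $m$ sets over $b$ blue and $r$ red elements. We must choose sets that cover all blue elements and as few red ones as possible. Put $u=m+b+r$. Unless $\mathrm P=\mathrm{NP}$, this problem has no polynomial-time $2^{\log^{1-\varepsilon}u}$-approximation for any fixed $\varepsilon\in(0,1)$ \cite{CDKM,DS}. We may assume that a cover exists, that $b\ge2$, and that the optimum $t$ is positive.

\smallskip\noindent\emph{Construction.}
Put $M=10u$, $B=2rM$ and $\xi=1/(50u)$. Create a clique with one node per set. Create one node for each blue element and $M$ nodes for each red element, each adjacent to the sets containing that element. Finally, create a clique $K$ of $B/\xi^2$ nodes, each adjacent to all red nodes. Thus $n=u^{O(1)}$.

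The defender values each node of $K$ at one. The attacker values each blue node at one and each node of $K$ at $(b-\frac12)/|K|$. All other values are zero. Set $\alpha=2$ and $\theta=1/10$, and write $\bm w=P(\q)^T\bm\eta$. The optimality conditions for $\bm\phi^*$ give
\begin{equation}\label{eq:support}
\phi_s^*>0\quad\Longrightarrow\quad w_s\ge\max_iw_i-\theta .
\end{equation}

\smallskip\noindent\emph{From a cover to a defense.}
Given an optimal cover, immunize the unchosen sets and all nodes of the covered red elements. The chosen sets and the blue nodes form a component of attacker value $b$, separated from $K$. Every other seed has value at most $b-\frac12$. By \eqref{eq:support} the defender's risk is zero, so $\mathcal L(\q^*)\le tM+m\le2tM$.

\smallskip\noindent\emph{From a defense to a cover.}
Given $\q$, let $R'$ consist of the red elements whose $M$ nodes are all immune with probability at least $1/(10r)$. By the inequality of arithmetic and geometric means, each contributes at least $M(10r)^{-2/M}\ge M/2$ to $\|\q\|^2$. Hence $|R'|\le2\mathcal L(\q)/M$. We claim that, if $\mathcal L(\q)\le B$, the sets whose red elements lie in $R'$ cover all blue elements.

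The average investment on $K$ is at most $\xi$. Choose $i\in K$ with $q_i\le\xi$. Then $w_i\ge(b-\frac12)(1-2\xi)$. Since the risk is at most $B$, some seed $s$ with $\phi^*_s>0$ infects at most $B$ nodes of $K$ in expectation. These contribute at most $b\xi^2$ to $w_s$. By \eqref{eq:support}, the expected number of blue nodes infected from $s$ is at least $b-0.6-3b\xi\ge b-0.7$. So all blue nodes are infected with probability at least $0.3$.

Consider the following four events, the second and third of which are bounded by Markov's inequality.
\begin{itemize}
\item Node $i$ is immune. This has probability at most $\xi$.
\item More than half of $K$ is immune. This has probability at most $2\xi$.
\item At least half of $K$ is infected. This has probability at most $2\xi^2$.
\item All nodes of some red element outside $R'$ are immune. This has probability at most $0.1$.
\end{itemize}
These probabilities sum to at most $0.2$. There is thus an outcome in which all blue nodes are infected and none of the four events occurs. In it, $i$ is susceptible and uninfected, since otherwise the infection would reach every susceptible node of $K$. As $b\ge2$, every blue node has an infected set node as a neighbor. All red neighbors of that set node are immune, since $i$ is uninfected. Their elements therefore belong to $R'$. This proves the claim.

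Return the sets whose red elements lie in $R'$ if they form a cover, and all sets otherwise. In the second case $\mathcal L(\q)>2rM$. In both cases we cover at most $2\mathcal L(\q)/M$ red elements. A $\Gamma$-approximate SSE investment thus gives a $4\Gamma$-approximate cover. Since $4\cdot2^{\log^{1-\varepsilon}n}\le2^{\log^{1-\varepsilon/2}u}$ for large $u$, the theorem follows. \qed

\end{document}
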